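# A sharp threshold for switching off the correction step in a feasible minimax SQP algorithm with accurate Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible SQP algorithm of Jian, Quan and Zhang solves a tilted quadratic program (QP) at every iteration, and a correction QP whenever the unit step is rejected. We ask whether it ever stops solving the second one. The answer is governed by the exponent $\zeta\in(0,2)$ of the tilt and the exponent $\tau\in(2,3)$ of the feasibility margin. We consider runs that converge to a nondegenerate solution with an active constraint and use Hessians of Newton accuracy. For $\zeta\le1$, their Q-order is exactly $(1+\sqrt{1+4\zeta})/2$, and all of them use finitely many corrections if and only if $\tau<\tau^*=1-\zeta+\sqrt{1+4\zeta}$. For $1<\zeta<2$, the same criterion holds among problems with a positively curved active boundary. The memory of the line search plays no role. Since $\tau^*\le9/4$, the value $\tau=5/2$ used in the original experiments is above the threshold for every such $\zeta$. At or above the threshold, a convex problem in two variables has an open set of initial data from which every iteration but the first is corrected. Criteria for less accurate Hessians are also given.

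*MSC:* 90C30; 65K05

*Keywords:* Minimax problems; Feasible SQP algorithm; Second order correction; Maratos effect; Order of convergence

## 1. Introduction

Consider the constrained minimax problem

$$
\text{(P)}\qquad \min\ F(x)=\max\{f_i(x),\ i\in I\}\qquad \text{s.t.}\quad g_j(x)\le0,\ j\in J,
$$

where $I$ and $J$ are finite. Let $X\subseteq\mathbb R^n$ be its feasible set.

A sequential quadratic programming (SQP) method whose iterates stay in $X$ usually modifies the SQP direction twice. It tilts the direction into $X$, and it adds a second order correction so that the unit step becomes acceptable. In the methods of Panier and Tits [10,11], the correction aims at points where the active constraints are about $-\|d\|^\tau$, with $\tau\in(2,3)$. The norm-relaxed subproblem of Chen and Kostreva [4] produces the tilt inside a single QP. Kostreva and Chen [7] and Lawrence and Tits [8] let this tilt vanish to obtain fast local convergence. The convergence theorems that we know treat all $\tau\in(2,3)$ alike.

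The correction costs a second subproblem and another evaluation of the functions, so one would like to dispense with it. The closest earlier result is that of Bonnans, Panier, Tits and Zhou [3]. They try an uncorrected step first, and they show that a nonmonotone line search [5] and an adaptively bent direction confine the correction to the early iterations. Zhou and Tits [12] obtain such a result for unconstrained minimax problems. For equality constraints, a modified acceptance test is studied in [1].

Jian, Quan and Zhang [6] combine these ingredients for (P). Their algorithm linearizes the constraints as

$$
g_j(x^k)+\nabla g_j(x^k)^Td\le c_kz,\qquad c_k=\min\{\bar c,\ \xi\|d^{k-1}\|^\zeta\},
$$

where $z$ is the predicted change of $F$. It tries the unit step and solves a correction QP only if this trial fails. Table 1 of [6] records how often that happens. On some problems it happens at only a few of the iterations, and on Problem 6 at all of them. The theory in [6] gives superlinear convergence in either case and does not say which case to expect.

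In this paper, we ask when the unmodified algorithm of [6] solves its second QP only finitely often. For $0<\zeta<2$, put

$$
p=\frac{1+\sqrt{1+4\zeta}}2\in(1,2),\qquad \tau^*=2p-\zeta=p(3-p)\in\Big(2,\frac94\Big]. \tag{1.1}
$$

We assume convergence to a nondegenerate solution with an active constraint (H1–H3 below). With Hessians of Newton accuracy (H4), we prove the following.

- For $\zeta\le1$, every run has Q-order exactly $p$, with an explicit asymptotic constant.
- If $\tau<\tau^*$, the corrections stop, even with the monotone line search. For $\zeta>1$, this is proved under a curvature condition (H5).
- If $\tau>\tau^*$, every problem satisfying H1 and H5 has two open sets of states $(x,c)$ near the solution. From one of them no iteration is corrected, and from the other every iteration is.
- For every choice of parameters with $\tau\ge\tau^*$, there is a convex problem on which the corrections never stop, for an open set of initial data.

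The reason is that a correction places the iterate very close to the boundary. There the tilt may be too weak to make the next unit step feasible, and then a new correction is needed. The exponent $\tau$ decides whether this cycle sustains itself.

Section 2 recalls the algorithm and analyzes one iteration. Section 3 treats general superlinear runs, and Section 4 derives the order and the threshold. Section 5 gives the example, and Section 6 closes with some remarks.

## 2. Algorithm

At $x^k\in X$, let $I^k=\{i:F(x^k)-f_i(x^k)\le\varepsilon_k\}$ and $J^k=\{j:-g_j(x^k)\le\theta_k\}$, where $\varepsilon_k$ and $\theta_k$ have a fixed positive lower bound. The first subproblem is

$$
\begin{aligned}
\min_{(z,d)}\ \ &z+\tfrac12d^TH_kd\\
\text{s.t.}\ \ &f_i(x^k)+\nabla f_i(x^k)^Td-F(x^k)\le z,\quad i\in I^k,\\
&g_j(x^k)+\nabla g_j(x^k)^Td\le c_kz,\quad j\in J^k.
\end{aligned}\tag{2.1}
$$

Denote its solution by $(z_k,d^k)$ and its multipliers by $(\lambda^k,\mu^k)$, and let $\sigma_k=\sum_i\lambda_i^k$. The second subproblem is

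$$
\begin{aligned}
\min_{(\tilde z,\tilde d)}\ \ &\tilde z+\tfrac12(\tilde d+d^k/\sigma_k)^TH_k(\tilde d+d^k/\sigma_k)\\
\text{s.t.}\ \ &f_i(x^k+d^k)+\nabla f_i(x^k)^T\tilde d-F(x^k+d^k)\le\tilde z,\quad i\in I^k,\\
&g_j(x^k+d^k)+\nabla g_j(x^k)^T\tilde d\le-m_k,\quad j\in J^k,
\end{aligned}\tag{2.2}
$$

with the margin $m_k=c_k^\nu|z_k|\,\|d^k\|+\|d^k\|^\tau$.

**Algorithm A** ([6]).

*Parameters:* an integer $r\ge0$; $\nu,\beta\in(0,1)$, $\alpha\in(0,\frac12)$, $\tau\in(2,3)$; positive constants $\xi,\zeta,\bar c,c_0,M$.

*Data:* $x^{-r}=\dots=x^0\in X$ and a symmetric positive definite matrix $H_0$.

*Step 1.* Solve (2.1), and stop if $d^k=0$. Put $F_k=\max\{F(x^{k-l}):0\le l\le r\}$.

*Step 2.* If $x^k+d^k\in X$ and $F(x^k+d^k)\le F_k-\alpha(d^k)^TH_kd^k$, set $x^{k+1}=x^k+d^k$ and go to Step 5.

*Step 3.* Obtain $\tilde d^k$ from (2.2). Use $\tilde d^k=0$ instead if $\sigma_k=0$, if (2.2) has no solution, or if its solution is longer than $M\|d^k\|$.

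*Step 4.* Set $x^{k+1}=x^k+td^k+t^2\tilde d^k$ for the first $t\in\{1,\beta,\beta^2,\dots\}$ such that this point is feasible and $F(x^{k+1})\le F_k-\alpha t(d^k)^TH_kd^k$.

*Step 5.* Set $c_{k+1}=\min\{\bar c,\xi\|d^k\|^\zeta\}$, choose $H_{k+1},\varepsilon_{k+1},\theta_{k+1}$, increase $k$ and return to Step 1.

Iteration $k$ is called *corrected* if the test in Step 2 fails. Throughout the paper, $0<\zeta<2$.

Let $x^*$ be a stationary point of (P), with active sets $I^*,J^*$ and multipliers $\lambda^*,\mu^*$, where $\sum_i\lambda_i^*=1$. Fix $i_0\in I^*$ and define

$$
L=\sum_{I^*}\lambda_i^*f_i+\sum_{J^*}\mu_j^*g_j,\qquad W=\nabla^2L(x^*),\qquad \omega=\sum_{J^*}\mu_j^*,
$$

$$
h=(f_i-f_{i_0},\ i\in I^*\setminus\{i_0\};\ \ g_j,\ j\in J^*).
$$

The columns of $N$ are the gradients of the components of $h$ at $x^*$. Let $T=\ker N^T$, let $P$ be the orthogonal projector onto $T$, and let $E$ be the identity matrix. The vector $\iota$ has zeros in the $f$-rows of $h$ and ones in the $g$-rows. We write

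$$
e_k=\|x^k-x^*\|,\qquad \chi_k=\|P(H_k-W)d^k\|/\|d^k\|.
$$

**H1.** All $f_i$ and $g_j$ have locally Lipschitz Hessians, and $J^*\neq\emptyset$. The columns of $N$ are linearly independent, the multipliers of all active indices are positive, and $W$ is positive definite on $T$.

**H2.** There are constants $a_1,a_2>0$ with $a_1E\preceq H_k\preceq a_2E$.

**H3.** The run is infinite, $x^k\to x^*$, $d^k\to0$ and $\chi_k\to0$.

**Remark 2.1.** Apart from Lipschitz continuity and $J^*\ne\emptyset$, these properties are assumed or proved in [6] (see Lemma 3.3 and Theorem 4.1 there). The condition $\chi_k\to0$ is hypothesis H7 of [6], a projected Dennis–Moré condition as in [2]. The lemmas below refine the local estimates of [6]. We prove them because we need two-sided and uniform versions.

In the rest of this section, H1 and H2 hold. We study one iteration from $x\in X\setminus\{x^*\}$ with tilt $c$, drop the index $k$, and mark the next iterate by the subscript $+$. The symbols $O$, $o$ and $\asymp$ refer to $e+c+\chi\to0$. They are uniform in $H$, in the working sets and in the reference value $F_k\ge F(x)$. Put

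$$
\Delta=x-x^*,\qquad y=PW\Delta,\qquad \delta=(\chi+c^2+e)e,
$$

$$
w=F(x)-L(x)=\sum_{I^*}\lambda_i^*(F(x)-f_i(x))-\sum_{J^*}\mu_j^*g_j(x).
$$

The two quantities that decide Step 2 are

$$
\rho=\frac{c|z|}{\|d\|^2},\qquad \kappa(d)=\max_{j\in J^*}\frac{d^T\nabla^2g_j(x^*)d}{2\|d\|^2}.
$$

**Lemma 2.1.** *At all points near $x^*$, $e\asymp\|y\|+\|h\|$. At feasible points, moreover, $w\asymp\|h\|$ and $\|(E-P)\Delta\|=O(w+e^2)$.*

**Proof.** The map $\Delta\mapsto(PW\Delta,N^T\Delta)$ is injective, since $W$ is positive definite on $T$. Also $h(x)=N^T\Delta+O(e^2)$. For feasible $x$ near $x^*$, we have $F=\max_{I^*}f_i$, and $w$ is a combination of nonnegative terms with positive weights. Hence $w\asymp\|h\|$, and the other claims follow. □

**Lemma 2.2.** *The solution of (2.1) has the following properties:*

(i) $d=-\Delta+o(e)$ *and* $-z=(1+O(c+e))w+d^THd$;

(ii) $y(x+d)=\omega cy+O(\delta)$ *and* $h(x+d)=cz\iota+O(e^2)$;

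(iii) $\max_{J^*}g_j(x+d)=(\kappa(d)-\rho+O(e))\|d\|^2$ *and* $F(x+d)=F(x)+z+O(e^2)$.

**Proof.** Consider the linear system, with functions evaluated at $x$,

$$
\begin{gathered}
Hd+\sum_{I^*}\lambda_i\nabla f_i+\sum_{J^*}\mu_j\nabla g_j=0,\qquad \sum_{I^*}\lambda_i+c\sum_{J^*}\mu_j=1,\\
\nabla f_i^Td-z=F-f_i\ \ (i\in I^*),\qquad \nabla g_j^Td-cz=-g_j\ \ (j\in J^*).
\end{gathered}\tag{2.3}
$$

By H1 and H2, its matrix has a uniformly bounded inverse for $(x,c)$ near $(x^*,0)$. At $x=x^*$, the solution is $(z,d)=0$, $(\lambda,\mu)=(\lambda^*,\mu^*)/(1+c\omega)$. Therefore

$$
(z,d)=O(e),\qquad (\lambda,\mu)=\frac{(\lambda^*,\mu^*)}{1+c\omega}+O(e). \tag{2.4}
$$

These multipliers are positive, and the remaining constraints of (2.1) hold strictly. So (2.3) gives the solution of (2.1).

Multiplying the first equation by $d$ and using the others, we get

$$
-z=d^THd+\sum\lambda_i(F-f_i)-\sum\mu_jg_j.
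$$

With (2.4), this is the formula for $z$. Taylor expansion of the active constraints gives the formula for $h(x+d)$ and, as $d=O(e)$, part (iii).

Stationarity of $x^*$ implies $P\nabla f_i(x^*)=0$ on $I^*$, and $P\nabla g_j(x^*)=0$ on $J^*$ by definition. Applying $P$ to the first equation of (2.3) thus yields $PHd=-y/(1+c\omega)+O(e^2)$. Hence

$$
y(x+d)=y+PWd=\frac{c\omega}{1+c\omega}\,y+O(\chi e+e^2),
$$

which completes (ii). Finally, (ii) and Lemma 2.1 give $\Delta+d=o(e)$. □

We record two consequences of Lemmas 2.1 and 2.2(i):

$$
\rho=(1+o(1))\frac{cw}{e^2}+O(c),\qquad\quad w=o(e)\ \Longrightarrow\ \operatorname{dist}(d/\|d\|,T)\to0. \tag{2.5}
$$

**Lemma 2.3.** *Fix $\eta>0$ and let $e+c+\chi$ be small. The iteration is corrected if $\rho\le\kappa(d)-\eta$. It is not corrected if $\rho\ge\max\{\kappa(d),0\}+\eta$. In particular, $c|z|=O(e^2)$ at corrected iterations.*

**Proof.** By Lemma 2.2(iii), the point $x+d$ is infeasible in the first case and strictly feasible in the second. In the second case we also have $|z|\ge\eta\|d\|^2/c$. So $z$ dominates all terms of order $e^2$, and $F(x+d)\le F(x)-\alpha d^THd$. The last claim holds because $\kappa$ is bounded. □

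**Lemma 2.4.** *Let $e+c+\chi$ be small.*

(i) *If the iteration is not corrected, then $w_+=(\omega\rho+O(1))\|d\|^2$.*

(ii) *If it is corrected, then $\tilde d=O(e^2)$, Step 4 accepts $t=1$, $x_+$ is strictly feasible, and $w_+=(1+o(1))\omega m=o(e^2)$.*

(iii) *In both cases $e_+=o(e)$ and*

$$
y_+=\omega cy+O(\delta),\qquad w_+=\omega cw+O(\delta),\qquad h(x_+)=-\frac{w_+}{\omega}\,\iota+O(e^2).
$$

**Proof.** (i) This follows from $h(x+d)=cz\iota+O(e^2)$ and the definition of $w$.

(ii) We have $m=o(e^2)$ by (2.4), and $h(x+d)=O(e^2)$ by Lemmas 2.2(ii) and 2.3. Write the KKT equations of (2.2) with active sets $I^*,J^*$, and subtract the first equation of (2.3) divided by $\sigma$. The result is a linear system for

$$
(\tilde z,\ \tilde d,\ \tilde\lambda-\lambda/\sigma,\ \tilde\mu-\mu/\sigma).
$$

Its matrix is that of (2.3) with $c=0$, and its right-hand side is $O(e^2)$. So all these unknowns are $O(e^2)$. The multipliers $\tilde\lambda,\tilde\mu$ are then positive and the other constraints hold strictly. Thus we have found the solution of (2.2), and $\|\tilde d\|\le M\|d\|$.

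At $\hat x=x+d+\tilde d$, Taylor expansion gives $h(\hat x)=-m\iota+O(e^3)$. Since $m\ge\|d\|^\tau$ and $\tau<3$, the point $\hat x$ is strictly feasible and $w(\hat x)=(1+o(1))\omega m$. As $\hat x-x^*=o(e)$ and $\nabla L(x^*)=0$, we obtain

$$
F(\hat x)-F(x^*)=w(\hat x)+L(\hat x)-L(x^*)=o(e^2).
$$

On the other hand, put $q=(P\Delta)^TWP\Delta$. By Lemmas 2.1 and 2.2(i) and $\chi\to0$, both $\Delta^TW\Delta$ and $d^THd$ equal $q+O(ew)+o(e^2)$. Hence, for some constant $\gamma>0$,

$$
F(x)-F(x^*)-\alpha d^THd=(1+O(e))w+(\tfrac12-\alpha)q+o(e^2)\ge\gamma e^2.
$$

Here we used $e^2=O(q+w^2)$. Comparing the last two displays shows that $t=1$ is accepted.

(iii) For an uncorrected iteration, use (i) and Lemma 2.2. For a corrected one, $x_+=x+d+O(e^2)$, and $cw$, $w_+$ and $h(x_+)$ are all $O(e^2)$. □

## 3. Corrections along superlinear runs

In this section, H1–H3 hold. Then $c_{k+1}=(1+o(1))\xi e_k^\zeta$. Since $e_{k+1}=o(e_k)$,

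$$
\zeta\le1\quad\Longrightarrow\quad e_k=o(c_k). \tag{3.1}
$$

Put $\pi_k=c_{k+1}e_k^2/e_{k+1}^2$. From (2.5),

$$
\rho_{k+1}=(1+o(1))\,\pi_k\,\frac{w_{k+1}}{e_k^2}+o(1), \tag{3.2}
$$

and Lemma 2.4 supplies $w_{k+1}$ for both kinds of iteration.

Corrections can only be forced if the boundary bends. The following hypothesis is used only where it is named.

**H5** (curved boundary). $T\ne\{0\}$ and $\underline\kappa:=\min\{\kappa(d):d\in T\setminus\{0\}\}>0$.

For example, H5 holds if $T\neq\{0\}$ and one active constraint is strongly convex. (Hypothesis H4, on the accuracy of $H_k$, is introduced in Section 4.)

**Lemma 3.1.** *If $\pi_k\to\infty$ and $\{\rho_k\}$ is unbounded, then only finitely many iterations are corrected.*

**Proof.** By Lemmas 2.3 and 2.4(i), there is $\bar\rho\ge1$ with the following property. If $k$ is large and $\rho_k\ge\bar\rho$, then iteration $k$ is not corrected and $w_{k+1}\ge\frac12\omega\rho_ke_k^2$. In that case (3.2) gives $\rho_{k+1}\ge\frac14\omega\pi_k\rho_k-1\ge\rho_k$. The claim follows by induction. □

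**Theorem 3.1.** *Suppose that H1–H3 hold.*

(i) *If $e_{k+1}=o(e_k^{(\tau+\zeta)/2})$, then only finitely many iterations are corrected.*

(ii) *If H5 holds and $e_k^{1+\zeta/2}=o(e_{k+1})$, then all but finitely many iterations are corrected.*

(iii) *If H5 holds, $\zeta\le1$, and only finitely many iterations are corrected, then the R-order of the run is at least $1+\zeta/2$.*

**Proof.** (i) The assumption says that $\pi_ke_k^{\tau-2}\to\infty$, so $\pi_k\to\infty$. Suppose that infinitely many iterations are corrected. Along them $w_{k+1}\ge\frac12\omega e_k^\tau$, and hence $\rho_{k+1}\to\infty$ by (3.2). This contradicts Lemma 3.1.

(ii) Now $\pi_k\to0$. For both kinds of iteration, (3.2) gives $\rho_{k+1}\le o(1)(1+\rho_k)$, so $\rho_k\to0$. Consequently $w_{k+1}=O(e_k^2)=o(e_{k+1})$. By (2.5), $\liminf\kappa(d^k)\ge\underline\kappa>0$, and Lemma 2.3 applies.

(iii) We first show that $\liminf\rho_k>0$. If $\rho_k\to0$ along a subsequence, then $w_k=o(e_k)$ along it by (2.5) and (3.1). Those iterations would be corrected, as in (ii).

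Hence $e_k^2=O(c_k|z_k|)$, and by Lemmas 2.2(i) and 2.4(i),

$$
|z_{k+1}|=O(w_{k+1}+e_{k+1}^2)=O(c_k|z_k|).
$$

It follows that $e_k^2\le C^k\prod_{l=K}^{k-1}e_l^\zeta$ for some constants $C,K$ and all $k>K$. Put $S_k=\sum_{l=K}^{k-1}\log(1/e_l)$. Since $S_k/k\to\infty$, we get

$$
S_{k+1}-S_k=\log(1/e_k)\ge(\zeta/2-o(1))S_k.
$$

Therefore $\liminf(\log(1/e_k))^{1/k}\ge1+\zeta/2$. □

## 4. Exact order and the threshold

We now ask that the error in $H_k$ be smaller than the error caused by the tilt, or of Newton size.

**H4** (accurate Hessians). $\chi_k=o(c_k)+O(e_k)$.

**Remark 4.1.** Let $H_k$ be the Hessian of the Lagrangian at $x^k$ plus $\varrho N_kN_k^T$, where $N_k$ is the analogue of $N$ at $x^k$ and $\varrho$ is a large constant. This matrix is uniformly positive definite near $x^*$. With least squares multipliers, $\|P(H_k-W)\|=O(e_k)$. With the multipliers $(\lambda^{k-1},\mu^{k-1})/\sigma_{k-1}$, the error is $O(e_{k-1})$ by (2.4), which is enough for H4 if $\zeta<1$.

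Besides $p$ and $\tau^*$ from (1.1), we use the constants

$$
Q=(\xi\omega)^{1/p},\qquad \rho^*=(\xi\omega)^{1-2/p}
$$

and the identities

$$
\zeta=p(p-1),\qquad \tau^*-2=(p-1)(2-p),\qquad 4-p-\tau^*=(2-p)^2. \tag{4.1}
$$

Put $\Phi=\|y\|+w$, so that $\Phi\asymp e$ on $X$. Under H1–H4, Lemma 2.4(iii) gives

$$
\Phi_{k+1}=\big((1+o(1))\,\omega c_k+O(e_k)\big)\Phi_k, \tag{4.2}
$$

whether or not iteration $k$ is corrected.

**Theorem 4.1.** *Suppose that H1–H4 hold and that $e_k=o(c_k)$, which is automatic if $\zeta\le1$. Then*

$$
\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|^{p}}=Q.
$$

**Proof.** By (4.2), $e_{k+1}\asymp c_ke_k$, so $e_k^2=o(e_{k+1})$. Lemma 2.4(iii) then gives $N^T\Delta_k=-(w_k/\omega)\iota+o(e_k)$ for all large $k$. The recursions for $y$ and $w$ in the same lemma show that both $PW$ and $N^T$ map $\Delta_{k+1}-\omega c_k\Delta_k$ to vectors of size $o(c_ke_k)$. By the injectivity used in Lemma 2.1,

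$$
e_{k+1}=(1+o(1))\,\omega c_ke_k=(1+o(1))\,\xi\omega\,e_{k-1}^\zeta e_k.
$$

We solve this recursion as for the secant method [9]. The numbers $A_k=\log(e_{k+1}/e_k^p)$ satisfy

$$
A_k=\log(\xi\omega)-(p-1)A_{k-1}+o(1).
$$

Since $0<p-1<1$, they converge to $\log(\xi\omega)/p$. □

**Theorem 4.2.** *Suppose that H1–H4 hold.*

(i) *Let $\tau<\tau^*$. If $\zeta\le1$, or if H5 holds, then only finitely many iterations are corrected.*

(ii) *Let H5 hold and $e_k=o(c_k)$. If $\tau>\tau^*$, or if $\tau=\tau^*$ and $\rho^*<\underline\kappa$, then every sufficiently late corrected iteration is followed by another one.*

**Proof.** (i) The inequality $\tau<\tau^*$ means that $(\tau+\zeta)/2<p$. So if $e_k=o(c_k)$, the claim follows from Theorems 4.1 and 3.1(i). By (3.1), this settles $\zeta\le1$.

Let $1<\zeta<2$, let H5 hold, and suppose that infinitely many iterations are corrected. We show that $e_k=o(c_k)$, which gives a contradiction. By (4.2), there are $\gamma_0,C>0$ such that, for large $k$,

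$$
e_{k+1}\le C(c_k+e_k)e_k,\qquad\text{and}\qquad e_{k+1}\ge c_ke_k/C\ \text{ if }\ e_k\le\gamma_0c_k.
$$

Since $\tau^*\zeta\le p^2<2p=\tau^*+\zeta$, we have $\tau^*<\zeta/(\zeta-1)$. Choose $b$ with $\tau<b<\zeta/(\zeta-1)$, so that $1+\zeta/b>\zeta$. Call $k$ *good* if

$$
e_{k-1}^b\le e_k\le\gamma_0c_k.
$$

If $k$ is large and good, then $c_k=O(e_k^{\zeta/b})$. Hence

$$
e_{k+1}/c_{k+1}=O(e_k^{1+\zeta/b-\zeta}),\qquad e_{k+1}\ge e_k^2/(C\gamma_0)\ge e_k^b.
$$

So all later indices are good, and $e_k=o(c_k)$. It remains to find one large good index. Let $k$ be large and corrected.

*Case A:* $e_k>\gamma_0c_k$. Then $e_{k+1}=O(e_k^2)=o(c_{k+1})$. Also $e_k^\tau=O(w_{k+1})=O(e_{k+1})$ by Lemma 2.4(ii). Thus $k+1$ is good.

*Case B:* $e_k\le\gamma_0c_k$. Then $e_{k+1}\ge e_k^2/(C\gamma_0)$, so $k+1$ is good unless $e_{k+1}>\gamma_0c_{k+1}$. In that event $w_{k+1}=o(e_k^2)=o(e_{k+1})$, and (2.5) gives $\rho_{k+1}=o(1)$ and $\kappa(d^{k+1})\ge\underline\kappa-o(1)$. So iteration $k+1$ is corrected, and Case A applies to it.

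(ii) By Theorem 4.1 and its proof, $c_k\asymp e_k^{p-1}$ and $\omega\pi_k=(1+o(1))\rho^*e_k^{2-\tau^*}$. At a corrected iteration, $|z_k|=O(e_k^2/c_k)$. Therefore

$$
m_k=(1+o(1))e_k^\tau+O(e_k^{4-p}). \tag{4.3}
$$

As $4-p>\tau^*$ by (4.1), formula (3.2) and Lemma 2.4(ii) yield

$$
\rho_{k+1}=(1+o(1))\,\rho^*e_k^{\,\tau-\tau^*}+o(1).
$$

Moreover $w_{k+1}=o(e_k^2)=o(e_{k+1})$, so $\kappa(d^{k+1})\ge\underline\kappa-o(1)$. Under either assumption on $\tau$, Lemma 2.3 shows that iteration $k+1$ is corrected. □

Theorem 4.2(ii) leaves a run two possibilities: finitely many corrections, or finitely many uncorrected iterations. Both occur on every curved problem.

**Theorem 4.3.** *Suppose that H1, H2 and H5 hold, and that $\|P(H_k-W)\|\le C_0e_k$ for a fixed constant $C_0$. There are nonempty open sets $\mathcal U$ and $\mathcal C$ of pairs $(x,c)$, both with $(x^*,0)$ in their closure, such that the following hold.*

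(i) *A run with $(x^k,c_k)\in\mathcal U$ is not corrected at iteration $k$ or later.*

(ii) *If $\tau>\tau^*$, or if $\tau=\tau^*$ and $\rho^*<\underline\kappa$, then a run with $(x^k,c_k)\in\mathcal C$ is corrected at iteration $k$ and at all later ones.*

*In both cases the run converges to $x^*$ and satisfies H3 and H4.*

**Proof.** Put $R=\omega c/(Qe^{p-1})$. For $\Gamma>1$ and $\bar e>0$, let

$$
\mathcal B=\{(x,c):\ x\text{ strictly feasible},\ e<\bar e,\ \Gamma^{-1}<R<\Gamma\}.
$$

We fix $\Gamma$ first and then take $\bar e$ small. On $\mathcal B$ we have $c\asymp e^{p-1}$, so $e=o(c)$ and $\delta=o(ce)$. Put $S=e_+/(\omega ce)$. From $c_+=(1+o(1))\xi e^\zeta$ and $Q^p=\xi\omega$, we obtain

$$
e_+=SRQe^p,\qquad R_+=(1+o(1))(SR)^{1-p},\qquad \frac{c_+w_+}{e_+^2}=(1+o(1))\frac{\rho^*}{(SR)^2}\,\frac{w_+}{\omega e^{\tau^*}}. \tag{4.4}
$$

It suffices to construct subsets of $\mathcal B$ that one iteration maps into themselves. The last assertion of the theorem then follows from $e_+=o(e)$ and $\chi\le C_0e$.

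(i) By Lemma 2.4(iii), $\Phi_+=(1+o(1))\omega c\Phi$. So $C_1^{-1}\le S\le C_1$ with $C_1$ independent of $\Gamma$. Choose $\Gamma>(C_1\Gamma)^{p-1}$, which is possible as $p<2$, and let

$$
\mathcal U=\{(x,c)\in\mathcal B:\ cw/e^2>\bar\rho\}
$$

with $\bar\rho$ large. On $\mathcal U$ the iteration is not corrected, $x_+$ is strictly feasible, and $w_+\ge\frac12\omega cw$. By (4.4), $\Gamma^{-1}<R_+<\Gamma$. Also $c_+w_+/e_+^2$ is at least a constant multiple of $\bar\rho e^{2-\tau^*}$, and so exceeds $\bar\rho$. Thus $\mathcal U$ is invariant.

Along a ray from $x^*$ on which all active constraints have negative derivative, $w\asymp e$. With $R=1$ we then have $cw/e^2\asymp e^{p-2}\to\infty$. So $\mathcal U$ contains pairs arbitrarily near $(x^*,0)$.

(ii) Choose $\hat\rho\in(0,\underline\kappa)$ and $\Gamma>1$, with $\Gamma^2\rho^*<\hat\rho$ if $\tau=\tau^*$. Let

$$
\mathcal C=\{(x,c)\in\mathcal B:\ cw/e^2<\hat\rho\}.
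$$

On $\mathcal C$ we have $w=O(e^{3-p})=o(e)$. By (2.5), $\rho\le\hat\rho+o(1)$ and $\kappa(d)\ge\underline\kappa-o(1)$, so the iteration is corrected.

Next, $N^T\Delta=o(e)$, $N^T\Delta_+=o(ce)$ and $y_+=\omega cy+o(ce)$. Hence $\Delta_+=\omega c\Delta+o(ce)$ and $S=1+o(1)$. By (4.4), $\Gamma^{-1}<R_+<\Gamma$. Estimate (4.3) holds here too, and with Lemma 2.4(ii) it gives

$$
\frac{c_+w_+}{e_+^2}\le(1+o(1))\,\Gamma^2\rho^*e^{\tau-\tau^*}+o(1)<\hat\rho.
$$

Thus $\mathcal C$ is invariant.

Since $T\ne\{0\}$, the manifold $\{h=0\}$ contains points $x\ne x^*$ arbitrarily near $x^*$. They have $w=0$ and are limits of strictly feasible points. So $\mathcal C$ contains pairs arbitrarily near $(x^*,0)$. □

The threshold does not come from the delay in the rule for $c_k$. Expressed through the order, it is the same for all tilts that behave like a power of the error.

**Theorem 4.4.** *Replace the rule for $c_k$ by any rule, and suppose that a run satisfies H1–H4 and $\log c_k/\log e_k\to p-1$ for some $p\in(1,2)$. Then $\log e_{k+1}/\log e_k\to p$. If $\tau<p(3-p)$, only finitely many iterations are corrected. If $\tau>p(3-p)$ and H5 holds, every sufficiently late corrected iteration is followed by another one.*

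**Proof.** Section 2, Lemma 3.1 and formulas (3.2) and (4.2) do not use the rule for $c_k$. By (4.2), $e_{k+1}\asymp c_ke_k=e_k^{p+o(1)}$. Hence $\pi_k=e_k^{2-p(3-p)+o(1)}\to\infty$. At a corrected iteration,

$$
\rho_{k+1}=m_ke_k^{-p(3-p)+o(1)}+o(1),\qquad \|d^k\|^\tau\le m_k\le\|d^k\|^\tau+e_k^{4-p+o(1)}.
$$

Along corrected iterations, $\rho_{k+1}$ therefore tends to $\infty$ if $\tau<p(3-p)$ and to $0$ if $\tau>p(3-p)$. Apply Lemma 3.1 in the first case. In the second, use $w_{k+1}=o(e_{k+1})$, (2.5) and Lemma 2.3. □

## 5. An example and the range of the parameters

Theorem 4.3 leaves open whether $\mathcal C$ can be reached when the initial tilt $c_0$ is prescribed. The following example shows that it can.

**Theorem 5.1.** *Fix all parameters of Algorithm A, with $0<\zeta<2$. The following statements are equivalent:*

(a) $\tau<\tau^*$;

(b) *every run satisfying H1–H5 has only finitely many corrected iterations.*

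*If $\zeta\le1$, H5 may be omitted from* (b). *If $\tau\ge\tau^*$, there are a convex problem in two variables and an open set of data $(x^0,H_0)$ such that, with a suitable constant matrix $H_k$ for $k\ge1$, H1–H5 hold and every iteration $k\ge1$ is corrected.*

**Proof.** In view of Theorem 4.2(i), only the last assertion needs proof. Put $\omega=1/(2c_0)$, choose $K>2\rho^*$, and consider

$$
\min\ f(x)=\omega Kx_2\qquad\text{s.t.}\quad g(x)=K(\tfrac12x_1^2-x_2)\le0.
$$

Here $x^*=0$, $\mu^*=\omega$, $W=\operatorname{diag}(\omega K,0)$, $T$ is the $x_1$-axis, and $\underline\kappa=K/2>\rho^*$. Take $H_k=\omega KE$ for $k\ge1$. Then $P(H_k-W)=0$, so Theorem 4.3(ii) applies from $k=1$ on.

For small $a>0$, put $a'=Qa^p$ and

$$
x^0=(a,\tfrac12a^2),\qquad x^1=(a',\tfrac12a'^2),\qquad d^0=x^1-x^0.
$$

As $a\to0$, we have $\|d^0\|=(1+o(1))a$ and

$$
g(x^0)+\nabla g(x^0)^Td^0=-\tfrac12K(a-a')^2<-\tfrac14K(a^2-a'^2)=c_0\nabla f^Td^0<0. \tag{5.1}
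$$

With $c_1=\xi\|d^0\|^\zeta<\bar c$, the pair $(x^1,c_1)$ has $R=1+o(1)$ and $w=0$. Fix a small $a$ and move $x^0$ and $x^1$ slightly into the interior of $X$. The strict inequalities in (5.1) persist, and $(x^1,c_1)\in\mathcal C$.

Since $\nabla f^Td^0<0$, there is a symmetric positive definite $H_0$ with $H_0d^0=-\nabla f$. By (5.1), $d^0$ solves (2.1), with the linearized constraint inactive. Step 2 accepts it, because $g(x^1)<0$ and $f(x^1)-f(x^0)=-(d^0)^TH_0d^0$. All these conditions persist under small changes of $(x^0,H_0)$. Theorem 4.3(ii) completes the proof. □

Table 1 lists some values of (1.1).

**Table 1.** Order and threshold as functions of the tilt exponent.

| $\zeta$ | 1/4 | 1/2 | 3/4 | 1 | 3/2 |
|---|---|---|---|---|---|
| $p$ | 1.207 | 1.366 | 1.5 | 1.618 | 1.823 |
| $\tau^*$ | 2.164 | 2.232 | 2.25 | 2.236 | 2.146 |

Since $\tau^*=\frac94-(p-\frac32)^2$, no $\zeta\in(0,2)$ guarantees that the corrections stop when $\tau\ge\frac94$. This includes the value $\tau=2.5$ used in the experiments of [6]. In contrast, take $\zeta=\frac34$ and $\tau=2.2$. Then every run satisfying H1–H4 has Q-order $\frac32$, and it eventually needs only one QP and one evaluation of the functions per iteration.

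## 6. Concluding remarks

With accurate Hessians, the customary interval $(2,3)$ for the margin exponent splits at $\tau^*$. Below this value, a late correction leaves enough distance from the boundary for the tilt to keep all further unit steps feasible. Above it, on a curved boundary, a late correction can make the next one necessary. For $\zeta\le1$ the order of convergence is the same in both regimes, so the repeated corrections do not improve it. Unlike the results of [3,12], the switch-off does not rely on a nonmonotone search, and all our theorems hold for every $r\ge0$.

The results are asymptotic, and we report no numerical experiments. Section 4 does not cover quasi-Newton matrices that violate H4. For those, Theorem 3.1 gives criteria in terms of the order that the run attains. In particular, if $\zeta\le1$ and H5 holds, a superlinear run of R-order one must be corrected infinitely often. The cases $\zeta\ge2$, and $1<\zeta<2$ without H5, are not settled here.
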